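# N + 1 Samples Identify Shifted Factor Analysis: Minimal Usage for Drifting Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A chromatogram, or the spectrum of a multiple star, is a sum of component profiles, each displaced by an amount that changes from sample to sample. Recovering the profiles, concentrations and displacements is shifted factor analysis (SFA). Harshman, Hong and Lundy conjectured in 2003 that the displacements make the model identifiable even for two-way data. This paper proves the conjecture by carrying the minimal-usage principle of Chang and Chen from fixed profiles to moving ones. There are three results. On a continuous axis, $N+1$ samples identify $N$ components for all nonzero profiles, all nonzero concentrations and almost all shifts, while $N$ samples never do. When components can be absent from samples and the profiles have independent translates, two counting conditions decide exactly when minimal usage identifies the truth. For integer shifts in a finite window, generic data are identifiable under an explicit condition on the shifts, which can be tested in polynomial time.

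## 1 Introduction

Peaks move between runs. The retention time of a compound drifts, the lines of a star follow its velocity, and a sound reaches each microphone with its own delay. Since the components move by different amounts, no alignment of whole samples removes the effect. With $M$ samples and $N$ components, the data are

$$x_m(t)=\sum_{i=1}^N c_{mi}\,s_i(t-\tau_{mi}),\qquad m=1,\dots,M. \tag{1}$$

The profiles $s_i$, the concentrations $c_{mi}$ and the shifts $\tau_{mi}$ are all unknown.

Without shifts, (1) is a matrix factorization, and any invertible matrix mixes one solution into another. Harshman, Hong and Lundy (2003) argued that shifts remove this freedom. Hong and Harshman (2003) state the conjecture as follows: fitting the shifts "would make the model parameters identifiable, even for two-way data." The difficulty is that shifts also enlarge the set of competitors. Profiles can now be mixed by a matrix of filters, and a competitor chooses its own shifts.

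Chang and Chen (2025) control the unshifted ambiguity by counting *usage*, the total number of component occurrences. They bound the usage of each part of a competitor from below, and a bound on the total then forces equality in every part. Their model excludes drift. Their spark margin cannot hold for a pool containing all translates, because two close translates almost cancel.

This paper keeps the usage count and replaces the spark margin. Usage turns out to bound the dimension of a space of derivatives, and mixing two components raises that dimension. There are three contributions.

- **The sharp sample count.** For almost all shifts, $N+1$ samples determine the component count and every term of (1). The profiles may be dependent or even identical. With $N$ samples, every choice of shifts fits the data (Theorem 1).
- **An exact condition on occurrences.** For profiles with independent translates, minimal usage identifies the truth when each component occurs in at least three samples and any $k$ components together occur in at least $k+1$. Both conditions are necessary unless some component shares no sample with the others (Theorem 2).
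- **Finite data with integer shifts.** With generic profiles and concentrations, an explicit gap condition suffices. Uniformly random shifts in $\{0,\dots,L\}$ violate it with probability at most $3N^3/(L+1)$ (Theorem 3).

## 2 Related Work

**When are shifted mixtures identifiable?** Harshman et al. (2003) and Hong and Harshman (2003) support the conjecture with a theoretical argument and with experiments on synthetic data. We know of no earlier proof for general $N$.

The same model is spectral disentangling in astronomy (Simon and Sturm, 1994; Hadrava, 1995) and anechoic mixing in signal processing. Anechoic methods add assumptions on the sources, such as disjoint time-frequency supports (Yılmaz and Rickard, 2004) or statistical independence (Mørup et al., 2007; Omlor and Giese, 2011). PARAFAC2 tolerates drift, but it needs a matrix of measurements per sample (Bro et al., 1999). Theorem 1 uses one curve per sample and assumes only that the profiles are nonzero and square integrable.

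**Counting occurrences, and other borrowed tools.** Before Chang and Chen (2025), total sparsity was used to identify unshifted dictionaries by Garfinkle and Hillar (2019). Spielman et al. (2012) identify a factor through the sparsest vectors of a subspace. Proposition 1 is a statement of that kind over a field of filters.

Eliminating the sources with an annihilating filter is standard in blind channel identification (Abed-Meraim et al., 1997). Differentiating a competitor with respect to generic parameters is in the spirit of Connelly (2005). Appendix A uses a forest theorem of Lovász (1970). Appendix D uses linkage trees (Sturmfels and Zelevinsky, 1993; Richter-Gebert et al., 2005) and the argument of the isolation lemma (Mulmuley et al., 1987).

## 3 The Shifted Mixture Model

Throughout, $N\ge2$. Profiles are real functions in $L^2(\mathbb R)$, except in §4.3.

**Filters.** Write $(z^\tau s)(t)=s(t-\tau)$. The finite real combinations of the $z^\tau$ form an integral domain $\mathcal A$, with fraction field $\mathbb K$. A *monomial* is an element $cz^\tau$ with $c\ne0$.

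The Fourier symbol of a nonzero $f\in\mathcal A$ vanishes only on a null set, so $fs=0$ implies $s=0$. Hence $L^2(\mathbb R)$ embeds in a vector space over $\mathbb K$. Ranks and column spaces of filter matrices are taken over $\mathbb K$.

**Decompositions.** A *shift matrix* is a matrix whose entries are monomials or zero. Model (1) reads $x=Hs$ with $H_{mi}=c_{mi}z^{\tau_{mi}}$. Let $h_i$ be the $i$th column of $H$, and let $T_i=\{m:H_{mi}\ne0\}$. The *usage* is

$$U(H)=\sum_i|T_i|.$$

The true profiles and columns are nonzero. A *competitor* is any shift matrix $H'$ with $N'$ columns, together with profiles $s'$, such that $x=H's'$. Nothing about a competitor is assumed generic.

The *terms* of sample $m$ are the signals $H_{mi}s_i$. Multiplying a column by a monomial and dividing its profile by the same monomial changes no term. A competitor is *equivalent* to the truth if it differs only by such changes and a renumbering of the components.

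Two properties of a shift matrix take the place of the spark condition. Recall that a derivation is an additive map obeying the product rule.

**Definition 1 (Free).** $H$ is *free* if, for each nonzero entry $H_{mi}$, there is a derivation $\partial_{mi}$ of $\mathbb K$ that fixes $H_{mi}$ and sends every other entry to zero.

Each $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb R$ gives a derivation with $\partial_\lambda(cz^\tau)=\lambda(\tau)cz^\tau$. So $H$ is free if its shifts are linearly independent over $\mathbb Q$.

$H$ is also free if its concentrations are algebraically independent over $\mathbb Q$. To see this, extend $c_{mi}\,\partial/\partial c_{mi}$ to a derivation of $\mathbb R$ and apply it to coefficients. In both constructions, each derivation multiplies every monomial by a real number.

A $\mathbb Q$-linear map $\lambda$ also gives a *degree*. For nonzero $f\in\mathcal A$, let $\deg f$ be the largest value of $\lambda$ on the exponents of $f$. Put $\deg(f/g)=\deg f-\deg g$ and $\deg0=-\infty$. Degrees add under multiplication, and nonzero elements of distinct degrees are linearly independent over $\mathbb R$.

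**Definition 2 (Separated).** $H$ is *separated* if there are a degree and a row vector $p\in\mathbb K^M$, with $pH=0$ and no zero entry, such that the sets

$$D_i=\{\deg(p_mH_{mi}):m\in T_i\}$$

satisfy two conditions: $|D_i|=|T_i|-1$ for all $i$, and no translate of $D_i$ is contained in $D_j$ for $i\ne j$.

**Proposition 1 (Mixing costs usage).** *Let $H$ be separated, and free with derivations $\partial_{mi}$. Suppose that $a\in\mathbb K^N$ and*

$$Ha=v_1+\dots+v_u,\qquad u\ge1,$$

*where each $\partial_{mi}$ multiplies each vector $v_k$ by a real number. Then $u\ge|T_j|$ whenever $a_j\ne0$. The inequality is strict if $a$ has at least two nonzero coordinates.*

*Proof sketch.* Differentiating and multiplying by $p$ puts every $a_ip_mH_{mi}$ in one real space of dimension at most $u-1$. Component $j$ alone fills $|T_j|-1$ dimensions. The degrees show that a second component cannot fit inside the same space. The full proof is in Appendix A.

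A column of a competitor with $u$ nonzero entries is a sum of $u$ vectors, each holding one monomial. If that column mixes true columns, it therefore has more occurrences than any of them.

## 4 What Shifted Mixtures Determine: The Theory

Theorem 1 treats arbitrary profiles, Theorem 2 arbitrary occurrence patterns, and Theorem 3 finite data. The proofs are in Appendices B, C and D.

### 4.1 One More Sample Than Components

**Theorem 1 (Sharp sample count).** *Fix nonzero $s_1,\dots,s_N\in L^2(\mathbb R)$. There is a finite-dimensional $\mathbb Q$-subspace $\Gamma\subset\mathbb R$, depending only on these profiles, for which the following hold.*

*(a) Let $M\ge N+1$, let all $c_{mi}$ be nonzero, and let the $\tau_{mi}$ be linearly independent over $\mathbb Q$ modulo $\Gamma$. Then every competitor with $N'\le N$ has $N'=N$, and in each sample its terms are the true terms in some order. If no true profile is a scaled translate of another, the competitor is equivalent to the truth.*

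*(b) Let $M\le N$. Then for every prescribed $M\times N$ array of shifts, there are positive concentrations and $L^2$ profiles that reproduce the data.*

The shifts excluded in (a) lie in countably many hyperplanes, which do not depend on the concentrations. The hypothesis also allows structured drift. For example, it holds for $\tau_{mi}=u_mv_i$ with almost every $(u,v)$, because a nontrivial rational combination of these products is a nonconstant polynomial.

### 4.2 Which Occurrence Patterns Suffice

When components can be absent, the count alone does not identify the truth. If $T_i$ and $T_j$ are disjoint, then $h_i+h_j$ can replace $h_j$. Usage excludes this competitor.

Call the profiles *shift-independent* if they are linearly independent over $\mathbb K$. Equivalently, all their translates are linearly independent over $\mathbb R$. Gaussian peaks of distinct widths are an example. Dividing the Fourier transform of a relation by its slowest-decaying Gaussian would make a nonzero trigonometric sum tend to zero, which is impossible.

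**Theorem 2 (Exact condition on occurrences).** *Let the profiles be shift-independent, and let the shifts of the nonzero entries of $H$ be linearly independent over $\mathbb Q$. Consider the conditions*

- *(O1) $\bigl|\bigcup_{i\in I}T_i\bigr|\ge|I|+1$ for every nonempty set $I$ of components;*
- *(O2) $|T_i|\ge3$ for every $i$.*

*(a) If both hold, every competitor with $N'\le N$ and $U(H')\le U(H)$ is equivalent to the truth.*

*(b) Suppose that each component shares a sample with some other component. If either condition fails, some competitor with $N'\le N$ and $U(H')\le U(H)$ is not equivalent to the truth.*

Under (O1) and (O2), the truth is therefore found by minimizing the count first and the usage second. Neither number has to be known. The theorem needs no pure sample and no pair of samples isolating a component.

### 4.3 Integer Shifts in a Finite Window

Now (1) is observed only at $t=1,\dots,d$. True and competing shifts lie in $\{0,\dots,L\}$, and profiles are vectors indexed by $1-L,\dots,d$.

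Consider the first $N+1$ samples. An *assignment omitting $m$* matches the $N$ components bijectively to these samples with sample $m$ left out. Its weight is the sum of the matched shifts. Let $w_m$ be the largest such weight.

**Gap condition (G).** Each of the sets $D_i=\{w_m+\tau_{mi}:1\le m\le N+1\}$ has $N$ elements, and no two of them are translates.

Testing (G) requires solving $N+1$ assignment problems.

**Theorem 3 (Finite window).**

*(a) Let $M\ge N+1$ and $d>N(L+N+1)$, and let the true shifts satisfy (G). For Lebesgue-almost all concentrations and profiles, every competitor with $N'\le N$ has $N'=N$. Its shift matrix equals $H$ up to renumbering the columns and multiplying them by monomials. Its terms equal the true terms at every $t$ with $2NL<t\le d-NL$.*

*(b) Independent uniform shifts in $\{0,\dots,L\}$ satisfy (G) with probability at least $1-3N^3/(L+1)$.*

Some loss at the ends of the window is unavoidable in general. If two components attain their largest shifts only in one common sample, their earliest observed values enter the data through a single sum.

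## 5 Discussion

**What counting occurrences established.** Shifts remove the rotational ambiguity of two-way data without non-negativity, unimodality or statistical independence. The threshold is one more sample than there are components. Usage enters even in Theorem 1, whose statement does not mention it. There it limits how many independent displacements a competitor can express, and the data exhaust that supply.

**Scope and open questions.** Some hypothesis on the shifts is needed, since two components with identical shifts can be mixed freely. The hypotheses used here are sufficient, and we do not claim that they are necessary. The necessity of (O2) uses signed competitors, so non-negativity may weaken that condition. All results concern exact data. Error bounds under noise and an efficient recovery algorithm remain open.

## Appendix A. Proof of Proposition 1

This appendix proves the proposition and then shows when its separation hypothesis holds.

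**Notation.** Let $P_i\subset\mathbb K$ be the real span of $\{p_mH_{mi}:m\in T_i\}$. Let $W$ be the real span of $pv_1,\dots,pv_u$.

*Step 1 (one component).* The generators of $P_i$ sum to zero, so $\dim P_i\le|T_i|-1$. They take $|T_i|-1$ distinct degrees, so equality holds. An element of any further degree would be independent of them. Hence the degrees of the nonzero elements of $P_i$ form exactly the set $D_i$.

*Step 2 (the available dimension).* Since $\sum_kpv_k=pHa=0$, we have $\dim W\le u-1$.

*Step 3 (differentiation).* Apply $\partial_{mi}$ to $Ha=\sum_kv_k$ and multiply by $p$. The left side becomes

$$p(\partial_{mi}H)a+pH\,\partial_{mi}a=a_i\,p_mH_{mi}.$$

The right side lies in $W$. Thus $a_iP_i\subseteq W$ for every $i$. If $a_j\ne0$, comparing dimensions gives $u\ge|T_j|$.

*Step 4 (strictness).* Suppose $a_j\ne0$ and $u=|T_j|$. Then $W=a_jP_j$. If also $a_i\ne0$ with $i\ne j$, then $a_iP_i\subseteq a_jP_j$. By Step 1,

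$$\deg a_i+D_i\subseteq\deg a_j+D_j,$$

which contradicts separation. ∎

We use the following published result here and in Appendix D.

**Forest theorem (Lovász, 1970).** *If finite sets $T_1,\dots,T_N$ satisfy (O1), one can choose a two-element subset of each so that the $N$ chosen pairs are distinct and form the edges of a forest.*

**Lemma 1 (Independent shifts give separation).** *If $H$ satisfies (O1) and (O2), and the shifts of its nonzero entries are linearly independent over $\mathbb Q$, then $H$ is separated and has rank $N$.*

*Proof. Step 1 (the degree).* Apply the forest theorem, with the samples as vertices. Each column then has two *forest entries*. Choose $\lambda$ with $\lambda(\tau_{mi})=0$ on forest entries and $\lambda(\tau_{mi})=-\gamma_{mi}$ on the other nonzero entries. Take the $\gamma_{mi}$ positive and linearly independent over $\mathbb Q$.

The elements of $\mathbb K$ of degree at most zero form a local ring $\mathcal O$. Its maximal ideal $\mathfrak m$ consists of the elements of negative degree. Modulo $\mathfrak m$, exactly the forest entries of $H$ are nonzero.

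*Step 2 (the annihilator).* Choose a root in each tree, counting isolated vertices as trees. Pair each edge with its endpoint farther from the root. This pairs the $N$ columns with the $N$ non-root rows.

Ordered by depth, the submatrix on these rows is triangular modulo $\mathfrak m$, with nonzero diagonal. It is therefore invertible over $\mathcal O$, and $H$ has rank $N$. Set $p_m=1$ at the roots and solve $pH=0$ for the other coordinates. The solution lies in $\mathcal O^M$.

If column $i$ has edge $\{m,m'\}$, then

$$p_mH_{mi}+p_{m'}H_{m'i}\equiv0\pmod{\mathfrak m}.$$

Moving outward from the roots shows that every $p_m$ has degree zero.

*Step 3 (the degree sets).* The set $D_i$ consists of $0$ and the $|T_i|-2$ numbers $-\gamma_{mi}$ of column $i$. So $|D_i|=|T_i|-1$. By (O2), some $\gamma_{mi}$ is a difference of two elements of $D_i$. By independence, it is not a difference of two elements of $D_j$ for $j\ne i$. Hence no translate of $D_i$ lies in $D_j$. ∎

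## Appendix B. Proof of Theorem 1

The proof groups the true occurrences according to the displacements that the competitor can express. A usage count forces the competitor's own shifts to be independent. Proposition 1 is then applied to the competitor.

**Notation.** For a $\mathbb Q$-subspace $\Lambda\subset\mathbb R$, let $\mathcal A_\Lambda$ be the ring of filters with exponents in $\Lambda$. Let $e_m$ be the $m$th coordinate vector.

Choose a basis $g_1,\dots,g_n$ of the $\mathbb K$-span of the true profiles. Rescale it so that all coordinates of the $s_i$ lie in $\mathcal A$. Define $\Gamma$ as the $\mathbb Q$-span of the exponents occurring in these coordinates.

**Proof of part (a).** Steps 1–7 assume $M=N+1$.

*Step 1 (reduction to scalars).* Extend $g_1,\dots,g_n$ to a basis of the span of all true and competing profiles. Assigning a real value to each basis vector defines a $\mathbb K$-linear functional $\ell$. The assignments for which $\ell$ kills a given nonzero vector form a proper real subspace.

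We can therefore choose $\ell$ to be nonzero on each $s_i$, and on each nonzero difference between a true term and a competing term. Put

$$t_{mi}=H_{mi}\,\ell(s_i),\qquad y=\sum_{m,i}t_{mi}e_m=H'\ell(s').$$

Each $\ell(s_i)$ is a nonzero element of $\mathcal A_\Gamma$. Hence

$$\partial_\lambda t_{mi}=\lambda(\tau_{mi})\,t_{mi}\quad\text{whenever }\lambda(\Gamma)=0. \tag{2}$$

*Step 2 (a minimal relation).* The rows of $H'$ are dependent, since $N'<M$. Choose a minimal dependent set $R$ of rows. It has size $r+1$ and rank $r$, with $0\le r\le N'$. Among the columns restricted to $R$, choose $r$ that form a basis. Call the resulting $(r+1)\times r$ matrix $H''$.

Multiply each chosen column by a monomial so that one of its nonzero entries has shift zero. Let $\Lambda$ be the $\mathbb Q$-span of $\Gamma$ and the shifts of $H''$. Then

$$\dim(\Lambda/\Gamma)\le U(H'')-r\le r^2. \tag{3}$$

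Let $p$ be the vector of signed maximal minors of $H''$, with $p=(1)$ if $r=0$. Its entries lie in $\mathcal A_\Lambda$, and they are all nonzero by minimality of $R$. It annihilates every column of $H'$ restricted to $R$. It therefore annihilates the restriction of $y$.

*Step 3 (splitting).* Partition the $N(r+1)$ occurrences $(m,i)$ with $m\in R$ according to $\tau_{mi}$ modulo $\Lambda$. Let $q$ be the number of classes. For a class $\alpha$, put

$$y^\alpha=\sum_{(m,i)\in\alpha}t_{mi}e_m\in\mathbb K^R.$$

The filters $py^\alpha$ sum to zero, and their exponents lie in distinct cosets of $\Lambda$. So $py^\alpha=0$ for every $\alpha$.

*Step 4 (the classes are independent).* Suppose $\sum_\alpha b_\alpha y^\alpha=0$ with $b_\alpha\in\mathbb K$. Fix a class $\beta$ and an occurrence $(m,i)\in\beta$. Choose $\lambda$ equal to one on $\tau_{mi}$, and zero on $\Gamma$ and on all other true shifts. By (2), applying $\partial_\lambda$ gives

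$$\sum_\alpha(\partial_\lambda b_\alpha)\,y^\alpha+b_\beta t_{mi}e_m=0.$$

Multiplying by $p$ gives $b_\beta t_{mi}p_m=0$, so $b_\beta=0$. The $y^\alpha$ are thus independent. They lie in the $r$-dimensional kernel of $p$, so $q\le r$.

*Step 5 (the usage count).* In each class, subtract the shift of one member from the shifts of the others. This gives $N(r+1)-q$ elements of $\Lambda$ that are independent modulo $\Gamma$. With (3) and Step 4,

$$N(r+1)\le q+\dim(\Lambda/\Gamma)\le U(H'')\le r(r+1).$$

Since $r\le N'\le N$, equality holds throughout. Consequently:

- $r=q=N'=N$, and $R$ contains every row;
- $H'$ has rank $N$ and no zero entry;
- the $N^2$ differences $\tau'_{mj}-\tau'_{1j}$ with $m\ge2$ are independent modulo $\Gamma$.

*Step 6 (each class is one column).* Translate the columns of $H'$ so that its first-row shifts are independent modulo $\Lambda$, and translate the profiles back. This is possible because $\mathbb R$ has infinite dimension over $\mathbb Q$. All shifts of $H'$ are now independent modulo $\Gamma$.

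Thus $H'$ is free, through derivations $\partial_\lambda$ with $\lambda(\Gamma)=0$. It has $N+1\ge3$ rows and no zero entry, so Lemma 1 shows that it is separated.

Each $y^\alpha$ is a nonzero vector in $\ker p$, which is the column space of $H'$. It is a sum of $|\alpha|$ vectors $t_{mi}e_m$, and by (2) these meet the hypothesis of Proposition 1. Hence $|\alpha|\ge N+1$, with strict inequality unless $y^\alpha$ is a multiple of a single column.

The $N$ class sizes sum to $N(N+1)$. So every class has size $N+1$, and $y^\alpha=a_\alpha h'_{j(\alpha)}$ for some $a_\alpha\ne0$. By Step 4, the map $\alpha\mapsto j(\alpha)$ is a bijection. Since $H'$ has no zero entry, each class meets each row, and it does so exactly once.

*Step 7 (the terms).* We have $H'\ell(s')=y=\sum_\alpha a_\alpha h'_{j(\alpha)}$, so $a_\alpha=\ell(s'_{j(\alpha)})$. For $(m,i)\in\alpha$ and $j=j(\alpha)$, this gives

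$$\ell(H_{mi}s_i)=t_{mi}=\ell(H'_{mj}s'_j).$$

By the choice of $\ell$, the two terms are equal.

*Step 8 (more samples, and labels).* For general $M$, each sample belongs to a set of $N+1$ samples, to which Steps 1–7 apply. This proves the claims about the count and the terms.

Suppose that no true profile is a scaled translate of another. Each $s'_j$ is then a scaled translate of exactly one $s_i$, so the same matching of terms holds in every sample. After rescaling and translating, $s'_j=s_i$. Then $(H'_{mj}-H_{mi})s_i=0$, which gives $H'_{mj}=H_{mi}$. ∎

**Proof of part (b).** Append zero samples, with zero shifts, until there are $N$ samples. Take concentrations $1$ on the diagonal and $1/(2N)$ elsewhere. Give $L^2(\mathbb R)^N$ the maximum of the coordinate norms. The resulting operator $H'$ is an invertible isometry plus an operator of norm less than $1/2$, so it is invertible. Take $s'=(H')^{-1}x$ and discard the appended samples. ∎

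## Appendix C. Proof of Theorem 2

Part (a) bounds the usage of each competing column and sums the bounds. Part (b) constructs one competitor for each failed condition.

**Proof of part (a).**

*Step 1 (equal column spaces).* Shift-independence provides $\mathbb K$-linear functionals $\ell_i$ with $\ell_i(s_i)=1$ and $\ell_i(s_k)=0$ for $k\ne i$. Applying $\ell_i$ to $Hs=H's'$ gives $h_i=H'\ell_i(s')$.

By Lemma 1, $H$ has rank $N$. Therefore $N'=N$ and $H'=HB$ for an invertible matrix $B$ over $\mathbb K$. Some term in the expansion of $\det B$ is nonzero, so we can renumber the competing columns to make every $B_{jj}$ nonzero.

*Step 2 (column bounds).* The matrix $H$ is free, and it is separated by Lemma 1. Let $T'_j$ be the support of column $j$ of $H'$. Proposition 1 gives $|T'_j|\ge|T_j|$, with strict inequality if column $j$ of $B$ has a second nonzero entry.

*Step 3 (summation).* Since $U(H')\le U(H)$, none of these inequalities is strict. So $B$ is diagonal. Each $B_{jj}$ is a ratio of two monomials and hence a monomial. Finally, $Hs=HBs'$ gives $s=Bs'$. ∎

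**Proof of part (b).**

*Case 1: (O1) fails.* Let $R=\bigcup_{i\in I}T_i$ with $I$ nonempty and $|R|\le|I|$. Delete the components in $I$ and all remaining occurrences in the samples of $R$. For each $m\in R$, add a component with profile $x_m$ that occurs only in sample $m$.

This reproduces the data with at most $N$ components. Some sample of $R$ contained at least two components, so the usage strictly decreases.

*Case 2: (O1) holds and (O2) fails.* Then $T_i=\{m,m'\}$ for some $i$. Let $j\ne i$ share a sample with $i$, and put

$$b=-\frac{H_{mj}}{H_{mi}}-\frac{H_{m'j}}{H_{m'i}}\in\mathcal A.$$

This is either a monomial or a sum of two monomials with different exponents, so $b\ne0$. Replace $h_j$ by $h_j+bh_i$, and replace $s_i$ by $s_i-bs_j$. The data are unchanged.

The new column $j$ differs from the old one only in rows $m$ and $m'$, where its entries are

$$-\frac{H_{mi}H_{m'j}}{H_{m'i}}\qquad\text{and}\qquad-\frac{H_{m'i}H_{mj}}{H_{mi}}.$$

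So the new matrix is a shift matrix with the same usage. By shift-independence, $s_i-bs_j$ is not a scaled translate of any true profile. ∎

## Appendix D. Proof of Theorem 3

Part (a) first recovers the column space from the finite window and then applies Proposition 1. Part (b) shows that each shift has few values that can violate (G).

**Notation.** Extend all profiles by zero to $\mathbb Z$. The equation $Hs=H's'$ holds at $t=1,\dots,d$. Degree means the ordinary degree in $z$.

**Proof of part (a).** Assume that the true concentrations and the $N(d+L)$ profile values are algebraically independent over $\mathbb Q$. This excludes a null set.

*Step 1 (the column space).* Suppose that some column of $H$ lies outside the column space of $H'$. The left kernel of $H'$ is spanned by its minimal relations, constructed from minors as in Appendix B, Step 2, here without rescaling the columns. One such relation $p'$ therefore has $f=p'H\ne0$.

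The entries of $p'$ are polynomials in $z$ of degree at most $NL$. Their coefficients are integer polynomials in at most $N(N+1)$ competing concentrations. Applying $p'$ to the data gives

$$\sum_i(f_is_i)(t)=0\qquad\text{for }NL<t\le d.$$

These equations involve only profile indices between $1-L$ and $d$. Fix $i$ with $f_i\ne0$, and let $k$ be the lowest exponent of $f_i$. Equation $t$ involves $s_i(t-k)$ and no later value of $s_i$. So the $d-NL$ equations are linearly independent.

The profile values then have transcendence degree at most

$$N(N+1)+N(d+L)-(d-NL)<N(d+L)$$

over the field generated by the true concentrations. This is a contradiction. Hence the column space of $H'$ contains that of $H$.

*Step 2 (shifts and concentrations).* Let $H_0$ consist of the first $N+1$ rows of $H$, and let $p$ be its vector of signed maximal minors. Different assignments contribute different products of concentrations to a minor, so they cannot cancel. Thus $p_m\ne0$ and $\deg p_m=w_m$.

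It follows that $H_0$ has rank $N$ and, by (G), is separated. It is free because its concentrations are algebraically independent.

Step 1 now gives $N'=N$ and $H'=HB$ with $B$ invertible. Each column of $H_0B$ is nonzero and consists of at most $N+1$ monomials. By Proposition 1, each column of $B$ has exactly one nonzero entry. That entry is a ratio of monomials, which proves the claim about $H'$.

*Step 3 (the minors have no common nonzero root).* Suppose that all $p_m$ vanish at some $\zeta\in\mathbb C\setminus\{0\}$. Then $H_0(\zeta)$ has rank below $N$. Such matrices form a variety of codimension two, defined over $\mathbb Q$. The entries of $H_0(\zeta)$ therefore have transcendence degree at most $N(N+1)-2$.

These entries, together with $\zeta$, generate a field containing $N(N+1)$ algebraically independent concentrations. This is impossible.

Write $p_m=z^{k_m}\tilde p_m$ with $\tilde p_m(0)\ne0$ and $0\le k_m\le NL$. The $\tilde p_m$ have no common root, so $\sum_mu_m\tilde p_m=1$ for some real polynomials $u_m$. Reducing $u_m$ modulo $\tilde p_1$ for $m\ge2$, and adjusting $u_1$, makes every $\deg u_m$ at most $NL$.

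*Step 4 (the terms).* Renumber, rescale and translate the competitor so that $H'=H$. Put $\xi=s-s'$. Then $H_0\xi=0$ on the window.

The adjugate of each $N\times N$ submatrix of $H_0$ has entries of degree at most $(N-1)L$. Applying it gives $(p_m\xi_i)(t)=0$ for $(N-1)L<t\le d$. Hence

$$(\tilde p_m\xi_i)(t)=0\qquad\text{for }(N-1)L<t\le d-NL.$$

By Step 3, $\xi_i(t)=0$ for $(2N-1)L<t\le d-NL$. Since $0\le\tau_{mi}\le L$, the terms agree for $2NL<t\le d-NL$. ∎

**Proof of part (b).** Only the first $N+1$ rows are used. Define

$$\nu_i=\max_m(w_m+\tau_{mi}),\qquad\sigma_{mi}=\nu_i-w_m-\tau_{mi}\ge0.$$

Call $\sigma_{mi}$ the *slack* of the entry, and call the entry *tight* if its slack is zero.

*Step 1 (optimal assignments are tight).* The value $\nu_i$ is the weight of an optimal assignment omitting some row $m$, together with the entry $(m,i)$. Take the multiset union of these $N$ collections. It uses each row $N$ times and each column $N+1$ times.

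Add a dummy column joined once to every row with weight zero. The result is an $(N+1)$-regular bipartite multigraph. By Kőnig's edge-colouring theorem, it splits into $N+1$ perfect matchings. Removing the dummy column leaves one assignment omitting each row. Therefore $\sum_i\nu_i\le\sum_mw_m$.

Any assignment omitting $k$ has weight

$$w_k+\Bigl(\sum_i\nu_i-\sum_mw_m\Bigr)-(\text{its total slack}).$$

Applying this to an optimal assignment shows that the bracket is zero. So an assignment is optimal exactly when all its entries are tight.

*Step 2 (a tight tree).* Let $I$ be a nonempty set of columns, and let $k$ be a row with a tight entry in one of them. An optimal assignment omitting $k$ supplies $|I|$ further such rows. Hence the tight entries satisfy (O1).

The forest theorem selects two tight entries in each column, and these form a spanning tree on the $N+1$ rows. Root the tree at any row $k$ and match each column to its endpoint farther from $k$. This gives an optimal assignment omitting $k$.

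*Step 3 (entries off the tree).* For an entry $e$, let $w^e_m$ and $\nu^e_i$ be the values obtained when $\tau_e$ is replaced by $-\infty$. They are finite because $N\ge2$, and they depend only on the other shifts. If $e$ is off the tree, Step 2 gives $w^e=w$ and $\nu^e=\nu$.

*Step 4 (counting bad values).* Each column has two tree entries, both of slack zero, and $N-1\ge1$ other entries. If $|D_i|\ne N$, some off-tree entry of column $i$ has the same slack as another entry of that column.

If $D_i$ and $D_j$ are translates, they have the same diameter. In that case some off-tree entry of column $i$ has slack equal to the largest slack in column $j$.

So when (G) fails, some off-tree entry $e$ satisfies one of $N+(N-1)$ equations. Write these equations with $w^e$ and $\nu^e$ in place of $w$ and $\nu$. Given the other shifts, each equation holds for at most one value of $\tau_e$. A union bound over all $N(N+1)$ entries gives

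$$\Pr[\text{(G) fails}]\le\frac{N(N+1)(2N-1)}{L+1}\le\frac{3N^3}{L+1}.\qquad\blacksquare$$
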